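# BRANCH BEFORE YOU SWITCH: QUASI-POLYNOMIAL EVALUATION OF ONLINE ROUTING WITH EXOGENOUS INPUTS AND A FIXED NUMBER OF MODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated rollouts can bound the benefit of choosing a compute setting once per task. We study the cost of measuring the benefit of choosing again at every step. We assume that inputs are exogenous, that choices affect the future only through one of $M$ modes, and that a simulator can continue any stored history. The input process may have any dimension and any dependence on its past. General simulation methods for this problem have cost exponential in the horizon.

We show that the exponential cost is avoidable for every fixed $M$. With $K$ settings, horizon $H$ and rewards in $[-1,1]$, the optimal total reward can be estimated within $\varepsilon$ at cost
$$\exp\!\big[(C\log_2 2H)^{3M}\log^2(2KH/\varepsilon)\big].$$
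An $\varepsilon$-optimal controller can be run within the same bound. The number of switches is unrestricted, and no function class, mixing condition or margin is assumed. We also prove that no bound of the form $g(M)\,\mathrm{poly}(K,H,1/\varepsilon)$ holds, and that constant accuracy requires $2^H$ simulator calls when $M=K=4H$. The constant $C$ is very large, so the result concerns complexity and does not give a practical algorithm.

## 1 INTRODUCTION

A robot watching a conveyor can keep a small policy loaded or pay to load a large one. Loading is worthwhile if difficult objects will keep arriving. How worthwhile depends on when the robot would switch back, and that depends on when it would want the large policy again. The value of one choice therefore involves all later choices.

Anonymous (2026) measure a simpler opportunity. They use independent repeats to bound the gain from choosing one setting per task. They leave online controllers outside their bound, noting that these require independent continuations from a common decision state. Many of the adaptive methods that motivate their study do decide online. How many continuations does it take to learn what the best online controller could gain?

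The direct method branches at every decision of every continuation, and its cost is exponential in the episode length. Choosing the best sequence of settings in hindsight is cheap, but credits the controller with knowledge of the future. We show that polylogarithmically many levels of branching give the correct answer, provided that the choices control only a fixed number of modes.

Our main contributions are:

1. **A quasi-polynomial algorithm for every fixed number of modes.** For arbitrary exogenous inputs and bounded rewards, we estimate the optimal online gain and implement a near-optimal controller using only a simulator.
2. **A reduction that removes one mode.** A problem with $m$ modes reduces to polylogarithmically many successive problems with $m-1$ modes. The reduction combines prices on time, a long-lived reference trajectory and a geometrically improving upper bound.
3. **A lower bound in the number of modes.** For $K\ge M\ge4$ and a long enough horizon, the cost is at least of order $(3\varepsilon)^{-M/6}$. With a number of modes proportional to the horizon, exponential cost is unavoidable.

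Section 3 states the results and explains the method. Section 4 describes their scope. The appendices contain the complete proofs.

## 2 RELATED WORK

**Routing oracles.** Anonymous (2026), Chen (2026) and Fowler et al. (2026) distinguish the best expected outcome on a task from the best realized outcome. Their expected-performance oracles make one choice per task. Ours makes a sequence of choices that interact.

**Planning with a simulator.** Sparse sampling has cost independent of the state space and exponential in the horizon. This dependence is necessary for general controlled processes (Kearns et al., 2002). Scenario trees for multistage stochastic programs also grow exponentially (Shapiro & Nemirovski, 2005). Multilevel and quantum methods improve the dependence on accuracy at a fixed nesting depth (Syed & Wang, 2023; Sun et al., 2026).

**Trading the horizon for accuracy.** For optimal stopping with payoffs in $[0,1]$, Chen & Goldberg (2018) obtain cost $\exp(O(\varepsilon^{-2}))H^{O(1/\varepsilon)}$ without assumptions on the underlying process. This is the closest precedent for our question. First-order methods for convex multistage problems and online packing likewise avoid exponential dependence on the horizon, at a cost exponential in the inverse accuracy (Zhang & Jaillet, 2025; Cetin et al., 2025). We know of no earlier bound that is quasi-polynomial jointly in $H$ and $1/\varepsilon$ for every fixed number of modes.

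**Exogenous inputs.** Our model is a decision process with exogenous inputs (Dietterich et al., 2018), and includes optimal switching (Carmona & Ludkovski, 2008). Existing approaches rely on regression bases, on a small hindsight bias (Sinclair et al., 2023), or on independently drawn contexts (Pla et al., 2026). We make none of these assumptions.

**Ideas used in the proofs.** Comparing policies under shared randomness follows Ng & Jordan (2000). Nested policy improvement appears in Kolodko & Schoenmakers (2006), and iterative improvement of supersolutions in Chen & Glasserman (2007). Our prices draw on multiplicative updates for positive linear programs (Luby & Nisan, 1993; Awerbuch & Khandekar, 2009) and on local-ratio arguments for interval scheduling (Bar-Noy et al., 2001). The lower bound combines iterated secret sharing (Shamir, 1979) with the soundness argument of the sum-check protocol (Lund et al., 1992).

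## 3 A BRANCHING METHOD FOR MEASURING ONLINE OPPORTUNITY

**What the controller sees and changes.** Let $x_0,\dots,x_H$ be the successive histories of an input process on a standard Borel space. Its law does not depend on the controller. At time $t<H$ the controller sees $x_t$ and its mode $i_t\in[M]$, and chooses a setting $b_t\in[K]$. It then receives the reward $r(x_{t+1},i_t,b_t)\in[-1,1]$ and moves to
$$i_{t+1}=f(x_{t+1},i_t,b_t).$$
The functions $f$ and $r$ are measurable and otherwise arbitrary. Rewards may combine success and compute cost.

**What the evaluator receives.** A simulator call takes a stored history $x_t$ and returns an independent continuation $x_{t+1}$. It also returns the tables $f(x_{t+1},\cdot,\cdot)$ and $r(x_{t+1},\cdot,\cdot)$. Thus modes and settings share a seed within a call, and different calls are independent. *Cost* counts simulator calls, arithmetic operations on real numbers, and uniform random draws.

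**Objective.** Let $V(x,i)$ be the largest expected remaining reward of a controller that knows the law of the process but not its future. Let $V^b$ be the value of always choosing $b$. The online gain is
$$\Gamma_{\rm on}=V(x_0,i_0)-\max_b V^b(x_0,i_0).$$

### 3.1 MEASURE THE GAIN AND ATTAIN IT

**Theorem 1 (Quasi-polynomial cost for fixed $M$).** *There is an absolute constant $C$ with the following property. Let $M,K,H\ge1$ and $\varepsilon,\alpha\in(0,1)$, and put*
$$T=\exp\!\big[(C\log_2 2H)^{3M}\log^2(2KH/\varepsilon)\big].$$
*There are algorithms that achieve the following on every instance of the model above.*

*(a) At cost at most $T\log(2/\alpha)$, estimate $V(x_0,i_0)$ and $\Gamma_{\rm on}$ within $\varepsilon$, with probability at least $1-\alpha$.*

*(b) Given simulator access at each history encountered in an episode, earn expected reward at least $V(x_0,i_0)-\varepsilon$, at total cost at most $T$.*

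If $K$ and $1/\varepsilon$ are polynomial in $H$, the cost remains $\exp(H^{o(1)})$ whenever $M=o(\log H/\log\log H)$. The proof is an induction on the number of modes, with three ingredients.

### 3.2 PRICE THE DEPARTURES FROM ONE TRAJECTORY

Run a reference controller and call its trajectory the *spine*. On the same inputs, any other controller makes a sequence of excursions from the spine. During an excursion it has one fewer mode available, so the best single excursion can be found by induction.

Excursions interact because they cannot overlap in time. We therefore put a price on each history. We double the price if a profitable excursion starts there, and halve it otherwise. The prices need not converge. Nevertheless, after logarithmically many updates, one of the resulting controllers captures about a ninth of the available improvement (Lemma 2). Replacing the spine and repeating solves the problem (Lemma 3).

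### 3.3 FIND A TRAJECTORY THAT LASTS

This does not yet close the induction. An excursion ends when it meets the spine, so the smaller problem has an exit. If the spine of that problem exits, it no longer occupies a mode, and nothing has been removed.

We choose the spine by solving an auxiliary problem with no exits, whose objective is to restart as rarely as possible. Every controller then sees only a constant expected number of these restarts before it exits (Lemma 4). Applying the pricing step between restarts gives a crude upper bound on success probabilities (Lemma 5).

### 3.4 TURN A CRUDE CEILING INTO AN ACCURATE ONE

We maintain an upper bound on $V$ that satisfies the Bellman inequality. Its slack defines a failure probability for each choice. The crude bound for the resulting success problem lets us reduce the worst-case error by a fixed factor while preserving the Bellman inequality (Lemma 6). Logarithmically many repetitions give accuracy $\varepsilon$.

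### 3.5 HOW MANY CONTINUATIONS ARE UNAVOIDABLE?

**Theorem 2 (A lower bound in the number of modes).** *Let $K\ge M\ge4$ and $0<\varepsilon\le1/9$. Suppose an algorithm estimates $V(x_0,i_0)$ within $\varepsilon$ with probability at least $2/3$ on every instance. Then its worst-case number of simulator calls is at least $2^h$, where*
$$h=\min\left\{H,\ \left\lfloor \frac M4\ln\frac1{3\varepsilon}\right\rfloor\right\}.$$

Taking $H$ equal to the second term shows that the exponent of $1/\varepsilon$ must grow at least linearly in $M$. This excludes every bound $g(M)\,\mathrm{poly}(K,H,1/\varepsilon)$. Taking $M=K=4H$ and $\varepsilon=1/9$ gives $2^H$. Exogenous inputs alone therefore do not remove the exponential cost.

## 4 WHICH COMPUTE DECISIONS ARE COVERED?

**Task-level selection.** Take $M=1$ and $H=2$, with the first step drawing a task and the second its outcome. Then $\Gamma_{\rm on}$ is the oracle gain of Anonymous (2026).

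**Routing with switching costs.** Let the mode be the setting currently loaded, so that $M=K$. The task stream may have arbitrary dependence, and loading costs may depend on its history.

**Continuing or replanning.** With $D$ solver depths and chunks of length $E$, let the mode record the depth and age of the current plan. Then $M=DE$ and $K=D+1$. The theorem applies if the reward is determined by the choice, these two quantities and an exogenous disturbance history.

**What is outside the model.** In general manipulation, different choices can lead to ever more distinct physical states. Such problems have no fixed number of modes, and Theorem 1 gives no useful bound for them.

## 5 CONCLUSION

With exogenous inputs and a fixed number of modes, the optimal online gain can be measured and nearly attained at quasi-polynomial cost. The complexity of the input process does not enter the bound, while the number of modes must. Our upper and lower bounds do not match. We leave open whether the cost is polynomial for every fixed $M$, and whether its logarithm can be polynomial in $M$ and $\log(KH/\varepsilon)$.

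## A FORMAL SETUP AND SIMULATION ROUNDS

Throughout, $C$ is an absolute constant that may change between occurrences.

### A.1 PROBLEMS WITH EXITS

We allow $f$ to take an additional value $\dagger$, an *exit*, after which nothing is earned. The last step always counts as an exit. A problem is *closed* if it has no earlier exits. Rewards lie in $[-1,1]$ unless stated otherwise; larger rewards are handled by rescaling.

For a step $x\to x'$ and a choice $(i,b)$, write $i'=f(x',i,b)$ and $I=\mathbf 1\{i'\ne\dagger\}$. A prime on a function denotes evaluation at $x'$ or $(x',i')$, and $t$ denotes the time of $x$. Define
$$\mathcal Tg(x,i)=\max_b\mathbb E_x[r+Ig'],\qquad Q(x,i,b)=\mathbb E_x[r+IV'].$$
Then $V=\mathcal TV$. A *ceiling* is a bounded function $g$ with $\mathcal Tg\le g$. We use three standard facts.

- Every ceiling is at least $V$, by backward induction.
- The minimum of two ceilings is a ceiling, because $\mathcal T$ is monotone.
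- A policy that is greedy for an $\eta$-accurate estimate of $Q$ has $V-Q\le2\eta$ at each choice. Its expected loss is therefore at most $2\eta$ times its expected number of steps.

An action value $Q(x,i,b)$ is the optimal value of the problem rooted at $x$ with its first step prescribed. For such a problem we count only the modes available after the first step. A problem with zero modes is a single expectation.

A *solver* estimates the optimal value at the root to a specified accuracy, with probability at least $3/4$ and with a deterministic bound on its cost.

### A.2 ATTACHING ESTIMATES TO HISTORIES

A *round* builds a new simulator from an existing one. Whenever the new simulator creates a history, including the root, it runs some estimators from that history and stores their outputs in it. The estimators use fresh calls to the existing simulator. They may be solvers or plain Monte Carlo averages. A round may also store an independent uniform variable. Later problems and policies may depend on everything stored along the history.

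Given the enlarged history, the next step of the old process has its old conditional law. Hence a round preserves conditional expectations of previously defined quantities. By backward induction, it also preserves the optimal values of previously defined problems.

For the analysis, replace each estimate that misses its tolerance by its exact target, one round at a time. We call the result the *ideal process*. Appendices B–D work on this process, so stored estimates are accurate at every history.

**Lemma 1 (Composing rounds).** *Consider a procedure with $d$ rounds. Suppose round $l$ uses estimators of cost at most $T_l\ge1$, each accurate with probability at least $3/4$. Suppose each round uses at most $s\ge1$ estimates and $s$ other operations per history. If the output at the root is correct on the ideal process, then the procedure can be implemented with success probability at least $3/4$ at cost $e^{CS}$, where*
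$$S=\sum_{l=1}^d\log(2dsT_l).$$

*Proof.* Replace each estimator by the median of $J$ independent runs. By Hoeffding's inequality, this fails with probability at most $e^{-J/8}$. Creating a history in round $l$ takes at most $CsJT_l$ operations and calls to round $l-1$. Both the total cost and the number of medians are therefore at most
$$N=d\prod_{l=1}^d(CsJT_l).$$

Take $J=\lceil C'S\rceil$. We have $d\log(2d)\le S$ and $d\log(S/d)\le S$. It follows that $\log N\le C(1+\log C')S$. For a large absolute $C'$, this gives $Ne^{-J/8}\le1/4$.

Couple the actual and ideal runs with the same randomness. They agree until a median first misses its tolerance. In the ideal run, each median uses fresh calls to an ideal simulator, so its conditional failure probability is at most $e^{-J/8}$. A union bound finishes the proof. The actual run is aborted if its cost exceeds $N$. □

## B PRICING EXCURSIONS FROM A SPINE

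Call a step *final* if every pair $(i,b)$ exits on it. A *spine* is a pair of stored functions $\sigma(x)\in[m]$ and $\beta(x)\in[K]$ such that
$$f(x',\sigma(x),\beta(x))=\sigma(x')\quad\text{on every nonfinal step.}$$
Let $v(x)$ be the value of following the spine from $(x,\sigma(x))$.

**Lemma 2 (Pricing).** *Consider an $m$-mode problem with a spine, and let $0<\eta\le1/2$. In $O(\log(2H/\eta))$ rounds one can construct the following.*

*(a) Policies $\pi_1,\dots,\pi_L$, with $L=O(\log(2H/\eta))$, such that at every history*
$$\max_k V^{\pi_k}(x,\sigma(x))-v(x)\ \ge\ \tfrac19\big(V(x,\sigma(x))-v(x)\big)-5H\eta.$$

*(b) If rewards are nonnegative, a ceiling $g$ with $g\le9V+43H\eta$ at every history and mode.*

*The rounds use only averages and solvers for $m-1$ modes, with rewards of size $O(H^2)$ and tolerance $\eta/2$.*

*Proof.* **Excursions.** Starting from $x$, let $\zeta$ be the time at which the first final step is completed. For a price function $a\ge0$ on histories, put
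$$Ga(x)=\mathbb E_x\sum_{s=t}^{\zeta-1}a(x_s),\qquad u_a=v+Ga.$$

An *excursion* is a policy started at $(x,\sigma(x))$. It ends at the first later time $\tau$ at which its mode is $\sigma(x_\tau)$. If it exits before returning, set $\tau=\zeta$. Its *profit* is its expected reward before $\tau$, minus that of the spine over the same steps. Its *price* is $\mathbb E_x\sum_{s=t}^{\tau-1}a(x_s)$. Define
$$\Psi_a(x)=\sup_{\text{excursions}}(\text{profit}-\text{price}).$$
For each $x$, this is convex and nonincreasing in the function $a$.

For a function $u$, modify the original problem so that arriving at the spine pays an additional $u(x')$ and exits. Let $Q_u$ be its action values and $W_u=\max_bQ_u$. After the first step, only the $m-1$ modes different from $\sigma$ can be occupied. We renumber them at each history. Thus every entry of $Q_u$ can be estimated by a solver for $m-1$ modes. Splitting the sum that defines $u_a$ at $\tau$ gives
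$$\Psi_a(x)=W_{u_a}(x,\sigma(x))-u_a(x).\tag{1}$$

The map $u\mapsto Q_u$ is $1$-Lipschitz in the supremum norm. One round of averages followed by one round of solvers therefore estimates both $u_a$ and $Q_{u_a}$ within $\eta$.

**Price updates.** Set $a_1=\eta$ and $L=3\lceil\log_2(6H/\eta)\rceil$. For $k=1,\dots,L$, obtain estimates $\widehat u_k$ and $\widehat Q_k$ for the price $a_k$. Define
$$S_k=\{x:\max_b\widehat Q_k(x,\sigma(x),b)>\widehat u_k(x)\},\qquad
a_{k+1}=\begin{cases}2a_k&\text{on }S_k,\\ a_k/2&\text{off }S_k.\end{cases}$$
By (1), $\Psi_{a_k}\ge-2\eta$ on $S_k$ and $\Psi_{a_k}\le2\eta$ off $S_k$.

Every profit is at most $2H$, and every excursion from $x$ has price at least $a_k(x)$. Hence $a_k\le3H$ on $S_k$, and all prices remain at most $6H$. At a fixed $x$, doublings therefore outnumber halvings by at most $L/3$. At least $L/3$ indices $k$ have $x\notin S_k$.

Put $\bar a=(3/L)\sum_{k=1}^La_k$. As a function on histories, $\bar a$ dominates the average of $a_k$ over those indices. Monotonicity and convexity give
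$$\Psi_{\bar a}(x)\le2\eta\quad\text{for every }x.\tag{2}$$

Any policy started on the spine splits into at most $H$ consecutive excursions, which partition the steps before $\zeta$. Summing (2) over them yields
$$V(x,\sigma(x))-v(x)\le G\bar a(x)+2H\eta.\tag{3}$$

**Policies that collect the prices.** Let $\pi_k$ choose $\beta(x)$ when it is on the spine and $x\notin S_k$. Everywhere else, let it be greedy for $\widehat Q_k$.

An excursion of $\pi_k$ that starts outside $S_k$ lasts one step and has zero profit. One that starts in $S_k$ has $\Psi_{a_k}\ge-2\eta$ and loses at most $2\eta$ per step through greedy choices. Its profit is therefore at least its price minus $4\eta$ times its expected length. Every visit to $S_k$ before $\zeta$ belongs to an excursion of the second kind. Consequently,
$$V^{\pi_k}(x,\sigma(x))-v(x)\ge G(a_k\mathbf 1_{S_k})(x)-4H\eta.\tag{4}$$

At each history the updates telescope:
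$$0\le a_{L+1}=\eta+\sum_ka_k\mathbf 1_{S_k}-\tfrac12\sum_ka_k\mathbf 1_{S_k^c}.$$
Thus $\sum_ka_k\le3\sum_ka_k\mathbf 1_{S_k}+2\eta$. Together with (4) and $L\ge3$, this gives
$$G\bar a(x)\le9\big(\max_kV^{\pi_k}(x,\sigma(x))-v(x)\big)+38H\eta.\tag{5}$$
Equations (3) and (5) prove (a).

**The ceiling.** Suppose rewards are nonnegative, and put $\bar u=u_{\bar a}$. Define $\bar g=\bar u$ on the spine and $\bar g=W_{\bar u}$ off it. Then $\mathcal T\bar g=W_{\bar u}$, so (1) and (2) give $\mathcal T\bar g\le\bar g+2\eta$.

Since $v\ge0$, equation (5) gives $\bar u\le9V+38H\eta$ on the spine. Off the spine, $W_{\bar u}$ maximizes the expected reward before reaching the spine plus the payoff $\bar u$ on arrival. The same maximization with payoff $V$ has value $V$. Rewards are nonnegative, so $\bar g\le9V+38H\eta$ everywhere.

Use two more rounds to estimate $\bar g$ within $\eta$ by $\widehat g$. Then $\mathcal T\widehat g\le\widehat g+4\eta$. Hence $g=\widehat g+4\eta(H-t)$ is a ceiling, and $g\le9V+43H\eta$. □

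**Lemma 3 (Closed problems).** *A closed $m$-mode problem can be solved to accuracy $\varepsilon\in(0,1)$ in $O(\log^2(2H/\varepsilon))$ rounds. These use averages and solvers for $m-1$ modes, with rewards of size $O(H^2)$ and tolerance $\Omega(\varepsilon/H)$.*

*Proof.* In a closed problem, the trajectory of any deterministic policy from the root is a spine. It can be recorded step by step. Start with any such policy and set $\eta=\varepsilon/(128H)$.

Apply Lemma 2(a), estimate the values of its $L$ policies at the root within $\eta$, and select the best estimate. The selection is stored at the root. The trajectory of the selected policy becomes the next spine. The optimality gap at the root satisfies
$$\text{gap}_{\rm new}\le\tfrac89\,\text{gap}+7H\eta.$$
The initial gap is at most $2H$. After $O(\log(2H/\varepsilon))$ repetitions it is at most $\varepsilon/4+63H\eta$. Return the estimated value of the last policy. □

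## C A CRUDE CEILING FOR PROBLEMS WITH EXITS

**Lemma 4 (A trajectory that rarely restarts).** *Consider any $m$-mode problem. One round of solvers for a closed problem constructs functions $\sigma(x)\in[m]$, $\beta(x)\in[K]$ and $p(x,i)\in[0,5]$ with the following property. Define the break indicator*
$$B=\mathbf 1\{f(x',\sigma(x),\beta(x))\ne\sigma(x')\},$$
*with $B=1$ on the last step. Then, for every $x,i,b$,*
$$p(x,i)\ge\mathbb E_x[I(B+p')].\tag{6}$$
*The closed problem has $m$ modes, $mK$ settings and rewards in $[-2,0]$. The required tolerance is $1/(8H)$.*

*Proof.* Consider the following problem of minimizing fees. Before each choice, the controller may jump to any other mode for a fee of one. If it exits before the last step, it pays one and continues from mode $1$. A setting is a pair consisting of the mode to act from and the original setting. This problem is closed.

Let $Y(x,i)$ be its minimal expected total fee. The option to jump implies $|Y(x,i)-Y(x,j)|\le1$. Put $Y(x,\dagger)=1+Y(x,1)$. Declining to jump shows that, before the last step,
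$$Y(x,i)\le\mathbb E_xY(x',i')\quad\text{for every }b.\tag{7}$$

Estimate the action values within $\eta=1/(8H)$, and run the greedy policy from the root. Let $\kappa(x)$ be its mode on arrival, $\sigma(x)$ its mode after the optional jump, and $\beta(x)$ its original setting. Set
$$y(x)=Y(x,\kappa(x))-\mathbf 1\{\sigma(x)\ne\kappa(x)\}.$$
A break before the last step incurs either an exit fee on that step or a jump fee at $x'$. The greedy choice is $2\eta$-optimal, so
$$y(x)\ge\mathbb E_x[B+y(x')]-2\eta.\tag{8}$$

Define $p_0(x,i)=3+y(x)-Y(x,i)$. It lies in $[1,4]$ for $i\in[m]$ and is nonnegative for $i=\dagger$. Equations (7) and (8) give
$$p_0(x,i)\ge\mathbb E_x[B+p_0']-2\eta\ge\mathbb E_x[I(B+p_0')]-2\eta.$$
The resulting bound on $p_0$ also holds on the last step, where $I=0$.

The stored estimates give $\widehat p_0$ within $2\eta$ of $p_0$. Then $p=\widehat p_0+6\eta(H-t)$ lies in $[0,5]$ and satisfies (6). □

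Call a problem a *success problem* if its rewards lie in $[0,1]$ and are paid only on exit. The constant $1$ is a ceiling for every such problem. Put $C_*=9^{40}$.

**Lemma 5 (Crude ceiling).** *For an $m$-mode success problem with optimal value $q$, one can construct a ceiling $h$ satisfying*
$$0\le h\le\min\{1,\ C_*q+\tfrac14\}.$$
*The construction uses Lemma 4 once and Lemma 2(b) forty times, the latter with $\eta=1/(48C_*H)$.*

*Proof.* Obtain $\sigma,\beta,B,p$ from Lemma 4, and set $g_0=0$. For $k=1,\dots,40$, modify the success problem as follows. At a break, a controller that has not exited receives $g_{k-1}(x',i')$ and exits.

Every break is now a final step, so $(\sigma,\beta)$ is a spine. Apply Lemma 2(b), and let $g_k$ be the minimum of its ceiling and $1$. Then $g_k\in[0,1]$, and for every $b$,
$$g_k(x,i)\ge\mathbb E_x\big[r+I\big(Bg_{k-1}'+(1-B)g_k'\big)\big].\tag{9}$$

Suppose $g_{k-1}\le9^{k-1}q+e_{k-1}$ for a constant $e_{k-1}\ge0$. Paying $q$ at the next break would give optimal value exactly $q$. The modified problem therefore has value at most $9^{k-1}q+e_{k-1}$. Lemma 2(b) gives
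$$g_k\le9^kq+e_k,\qquad e_k=9e_{k-1}+43H\eta.$$
Since $e_0=0$, we have $e_k\le6C_*H\eta=1/8$ for all $k\le40$.

Let $\bar g=\frac1{40}\sum_{k=1}^{40}g_k$. Average (9) over $k$. The terms at a break telescope, and $g_{40}-g_0\le1$, so
$$\bar g(x,i)\ge\mathbb E_x[r+I(\bar g'-B/40)].$$
Adding (6) divided by $40$ shows that $\bar g+p/40$ is a ceiling for the original success problem. It is at most $C_*q+1/8+1/8$. Take $h=\min\{1,\bar g+p/40\}$. □

## D COMPLETE PROOF OF THE UPPER BOUND

Put $\lambda=1/(8C_*)$.

**Lemma 6 (Improving a ceiling).** *Let $U$ be a stored ceiling for an $m$-mode problem, with $U\le V+\delta$. One can construct a ceiling $U^+\le U$ with*
$$U^+\le V+(1-\lambda/2)\delta.$$
*The construction uses one round of averages with tolerance $\Omega(\delta/H)$, one round of uniform variables, and Lemma 5 once.*

*Proof.* Define the normalized slack and error by
$$c(x,i,b)=\frac{U(x,i)-\mathbb E_x[r+IU']}{\delta}\ge0,\qquad e=\frac{U-V}{\delta}\in[0,1].$$
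With $e(\cdot,\dagger)=0$, the Bellman equation becomes
$$e(x,i)=\min_b\{c(x,i,b)+\mathbb E_xe'\}.\tag{10}$$

Estimate $c$ within $\lambda/(2H)$, subtract $\lambda/(2H)$, and truncate at zero. The result satisfies $\max\{0,c-\lambda/H\}\le\widehat c\le c$. Put $\rho=\min\{1,\widehat c/\lambda\}$.

**A success problem.** Attach an independent uniform variable to each step. Use it to make the choice $(i,b)$ *fail* with probability $\rho(x,i,b)$. Failure exits with reward zero. Otherwise the mode moves as in the original problem, and an original exit pays one. Let $q$ be the optimal value of this success problem. Below, $i'$ denotes the outcome in the original problem.

We claim that
$$q(x,i)\le1-e(x,i)+\lambda+\frac\lambda H(H-t).\tag{11}$$
The right-hand side is at least one when $i=\dagger$, and it does not depend on the new uniform variables. By backward induction, the action value of $b$ is therefore at most
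$$(1-\rho)\Big(1-\mathbb E_xe'+\lambda+\frac\lambda H(H-t-1)\Big).$$
If $\rho=1$, this is zero. Otherwise $\widehat c=\lambda\rho$, and (10) gives $-\mathbb E_xe'\le-e+\lambda\rho+\lambda/H$. The action value is then at most
$$(1-\rho)\Big(1-e+\frac\lambda H(H-t)\Big)+\lambda(1-\rho^2).$$
This proves (11). In particular, $q\le1-e+2\lambda$.

**The update.** Lemma 5 supplies a ceiling $h\in[0,1]$ for the success problem, with
$$h\le C_*(1-e)+2\lambda C_*+\tfrac14=C_*(1-e)+\tfrac12.\tag{12}$$
Set $h(\cdot,\dagger)=1$. The ceiling inequality and $h\le1$ imply, for every $b$,
$$h(x,i)\ge\mathbb E_x[\mathbf 1\{\text{no failure}\}\,h']\ge\mathbb E_xh'-\rho.$$
This remains true although $h'$ may depend on the uniform variable.

Define $U^+=U-\lambda\delta(1-h)$. For every $b$,
$$U^+(x,i)-\mathbb E_x[r+I(U^+)']=\delta c+\lambda\delta(h-\mathbb E_xh')\ge\delta(c-\lambda\rho)\ge0.$$
Thus $U^+$ is a ceiling. Finally, (12) gives
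$$\frac{U^+-V}{\delta}=e-\lambda+\lambda h\le e+\frac{1-e}{8}-\frac\lambda2\le1-\frac\lambda2.\qquad\square$$

*Proof of Theorem 1.* We construct solvers for problems with exits by induction on $m$. Let $\Lambda_m(K,\varepsilon)$ be the logarithm of the resulting cost bound, for horizon at most $H$. Put $\ell=\log_2(2H)$. Averaging gives $\Lambda_0(K,\varepsilon)\le C\log(2KH/\varepsilon)$.

For $m\ge1$, start with the ceiling $U=H-t$ and $\delta=2H$. Apply Lemma 6 until $\delta\le\varepsilon$, and return $U$ at the root. This takes $O(\log(2H/\varepsilon))$ phases. Throughout, $V\le U\le H$, so $|U|\le H$.

Each phase contains one round of closed $m$-mode solvers, at tolerance $1/(8H)$. It also contains $O(\ell)$ other rounds. These use solvers for $m-1$ modes, uniform variables, or averages of cost polynomial in $mKH/\varepsilon$. The number of estimates and other operations per history in each round is polynomial in the same quantity.

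Every solver for $m-1$ modes, including those inside the closed solver, has rewards of size $O(H^2)$ and tolerance $\Omega(H^{-2})$. After rescaling, accuracy $\varepsilon_0=1/(CH^4)$ therefore suffices for all of them. This value does not depend on $m$ or $\varepsilon$.

By Lemmas 1 and 3, the closed solver has logarithmic cost at most
$$C\ell^2\big[\Lambda_{m-1}(mK,\varepsilon_0)+\log(2mKH)\big].$$
Applying Lemma 1 to all the phases gives
$$\Lambda_m(K,\varepsilon)\le C\ell^2\log(2H/\varepsilon)\big[\Lambda_{m-1}(mK,\varepsilon_0)+\log(2mKH/\varepsilon)\big].$$

At every level below the top, $\log(2H/\varepsilon_0)=O(\ell)$, and the number of settings is at most $M!\,K$. Unrolling the recursion yields
$$\Lambda_M(K,\varepsilon)\le(C\ell^3)^M\log(2H/\varepsilon)\log(2M!\,KH/\varepsilon).$$
Enlarging $C$ absorbs $\log M!$ and bounds this by $(C\ell)^{3M}\log^2(2KH/\varepsilon)$.

For (a), estimate $V$ by this solver and each $V^b$ by averaging, all within $\varepsilon/2$. Take medians of independent runs to reduce the total failure probability to $\alpha$.

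For (b), at each actual history estimate the $K$ action values within $\varepsilon/(4H)$, with total failure probability at most $\varepsilon/(4H^2)$. Choose greedily. The expected value of $V-Q$ at each choice is at most
$$\frac{\varepsilon}{2H}+2H\cdot\frac{\varepsilon}{4H^2}=\frac\varepsilon H.$$
Summing over time gives expected loss at most $\varepsilon$. The additional costs in (a) and (b) are absorbed by enlarging $C$. □

## E COMPLETE PROOF OF THE LOWER BOUND

*Proof of Theorem 2.* Let $n$ be the largest power of two not exceeding $M$. Then $n\ge4$ and $n-2\ge M/4$. Use the elements of the field $\mathbb F_n$ as both modes and settings. Any additional modes and settings duplicate existing ones. Our assumptions give $h\ge1$, and all rewards after step $h$ will be zero.

**The instance.** The inputs $z_1,\dots,z_h$ are independent and uniform on $\mathbb F_n\setminus\{0\}$. Their histories form a tree of height $h$. Give each internal node $x$ an independent uniform slope $s(x)\in\mathbb F_n$, fixed as part of the instance. Give the root a label $y_0\in\{0,1\}$, and label the other nodes by
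$$y(xz)=y(x)+s(x)z.$$

The initial mode is zero, and $f(xz,i,b)=i+bz$. At step $h$ the reward is one if the new mode equals the label of the leaf. Every other reward is zero. A simulator call reveals at most one leaf label and nothing else about the slopes.

**The values differ.** If $y_0=0$, choosing $b=s(x)$ keeps the mode equal to the label. The optimal value is one.

Suppose $y_0=1$. Whenever $i\ne y(x)$, the equation $i+bz=y(x)+s(x)z$ has at most one solution $z$, whatever the choice of $b$. Under any controller, the mode therefore differs from the label at every step with probability at least
$$\Big(1-\frac1{n-1}\Big)^h\ge e^{-h/(n-2)}\ge e^{-4h/M}\ge3\varepsilon.$$
The optimal value is at most $1-3\varepsilon$.

**Few leaves reveal nothing.** Fix a node of height $d$ and a set of fewer than $2^d$ leaves below it. We claim that their joint label distribution, over the random slopes, is the same for every value of the node's label.

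For $d=0$ the set is empty. For $d\ge1$, at most one child has $2^{d-1}$ or more of the selected leaves below it. Given the children's labels, their subtrees are independent. By induction, the selected labels below every other child have a distribution that does not depend on that child's label. If an exceptional child exists, its label $y(x)+s(x)z$ is uniform for every value of $y(x)$, because $z\ne0$. This proves the claim.

Now fix the algorithm's random choices and the simulator's input draws. A transcript with fewer than $2^h$ calls occurs exactly when a specified set of fewer than $2^h$ leaves has specified labels. By the claim, its probability is the same for $y_0=0$ and $y_0=1$.

The output thus has the same distribution in both cases. No output is within $\varepsilon$ of both $1$ and a number at most $1-3\varepsilon$. In one of the two cases the algorithm fails with probability at least $1/2$, averaged over the slopes. It therefore fails with probability at least $1/2$ on some fixed instance. □
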